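# Rank-2 Matrix Solutions for Semidefinite Relaxations of Polynomial Optimization Problems Without Loss of the Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Madani, Fazelnia and Lavaei showed that a polynomial optimization can be written as a quadratically-constrained quadratic program (QCQP) whose semidefinite relaxation has a solution of rank at most 2. Their reformulations weaken the lower bound, and they left the trade-off between rank and bound open. This paper shows that no loss is necessary. The bound of any quadratic formulation, or of any level of the Lasserre hierarchy, is kept exactly by an equivalent QCQP whose relaxation has a solution of rank at most 2 whenever the original relaxation has a solution. Among reformulations that do not depend on the problem data, we determine the exact number of variables that this requires. For $n\ge 4$ variables and an unrestricted number of constraints, it is $\lfloor (n+1)^2/4\rfloor+1$. If the original relaxation is feasible and has a known trace bound, the rank-2 solution can be made unique at an arbitrarily small loss. With polynomially more variables, the sparsity graph can also be made planar with maximum degree 3.**

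## I. Introduction

Semidefinite programming (SDP) is a standard source of lower bounds for non-convex optimization. An SDP relaxation is usually judged by two quantities. Its optimal value should be close to the global minimum, and its solution should have a low rank, since a rank-1 solution yields a global minimizer. This paper studies whether the second goal must be pursued at the expense of the first.

Consider a feasible polynomial optimization

$$\min_{x\in\mathbb R^q}\ P_0(x)\quad\text{s.t.}\quad P_k(x)\le 0,\quad k=1,\dots,l. \tag{1}$$

It has many equivalent quadratic formulations

$$\min_{u\in\mathbb R^n}\ u^TM_0u\quad\text{s.t.}\quad u_1^2=1,\quad u^TM_ku\le y_k,\quad k=1,\dots,m. \tag{2}$$

With $\Delta_n\triangleq\{X\in\mathbb S^n_+ : X_{11}=1\}$, the SDP relaxation of (2) is

$$\min_{X\in\Delta_n}\ \langle M_0,X\rangle\quad\text{s.t.}\quad \langle M_k,X\rangle\le y_k,\quad k=1,\dots,m. \tag{3}$$

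The main result of Madani, Fazelnia and Lavaei [1, Theorems 3 and 4] replaces (2) with an equivalent QCQP whose relaxation has a solution of rank at most 2, provided that it has a solution at all. The new relaxation can be far weaker than (3), and even unbounded (see Example 1). Section IV-D of [1] proposes the trade-off between rank and bound as a direction for future research.

We show that rank 2 can be paid for entirely in the number of variables, and we find the exact price. Define

$$r(n,m)\triangleq\max\{k\le n : k(k+1)/2\le m+1\}.$$

With $r=r(n,m)$ and $p=\lceil r/2\rceil$, let

$$N^\star(n,m)\triangleq\begin{cases}p(n-p+1)& \text{if } r\le 3,\\ p(n-p+1)+1&\text{if } r\ge 4.\end{cases} \tag{4}$$

The results are as follows.

i) Problem (2) has an equivalent QCQP in $N^\star(n,m)$ variables whose relaxation has exactly the optimal value of (3). This relaxation has a solution of rank at most 2 whenever (3) has a solution (Theorem 1).

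ii) If (3) is feasible and has a known trace bound, there is an equivalent QCQP whose relaxation has a *unique* solution, of rank 2, with a value arbitrarily close to that of (3) (Theorem 2).

iii) No reformulation that is independent of the data, in the sense of Definition 1, achieves (i) with fewer than $N^\star(n,m)$ variables (Theorem 3).

iv) With polynomially more variables, the QCQPs in (i) and (ii) can be given planar sparsity graphs of maximum degree 3 (Theorem 4).

These results apply in particular when (3) is any level of the Lasserre hierarchy (Corollary 1).

### A. Related Work

Barvinok [2] and Pataki [3] proved that a solvable SDP with $t$ linear equality or inequality constraints has a solution whose rank $k$ satisfies $k(k+1)/2\le t$. Hence (3), if solvable, has a solution of rank at most $r(n,m)$. A second bound is the treewidth of the sparsity graph plus one [4], [5]. The theorem of [1] applies this bound to a star graph, and so does the shorter derivation by Burer and Ye [6]. Results of Fawzi [7] and Averkov [8] imply that bounded treewidth cannot preserve the feasible set of (3) in general (see Section V-B). We are not aware of an earlier rank-2 reformulation that preserves the bound for all instances.

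Several ingredients of our constructions are known. Treating the columns of a factor of $X$ as one long vector underlies the Burer–Monteiro method [9] and purification in quantum information [10]. It also underlies the exactness results for QCQPs with repeated blocks [11], [12]. On its own, this device turns (2) into a problem equivalent to (3). We add constraints that remove the extra columns at rank 1 and leave them free at rank 2. The crossing gadget in Section V is a linear version of the exclusive-or crossover for planar circuits [13].

The lower bound starts from the factorization of lifts through dual certificates [14]. It borrows induction along faces from the theory of lifts [15], and the differentiation of semialgebraic selections from Scheiderer [16]. Dimension counts were recently used for lifts of the ball by Li and Shu [17]. In our setting a plain dimension count does not give the exact value (4).

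The approach has three steps:

- **Replication:** The columns of a triangular factor of $X$ are packed in pairs into shortened copies of $u$.
- **Face Reduction:** Passing to a suitable face of $\Delta_n$ is shown to release at least $\lceil r/2\rceil$ variables of any lossless reformulation.
- **Graph Sparsification:** Linear relations are imposed through their squares, which changes neither the rank nor the bound.

### B. Notations

$\mathbb S^n$ and $\mathbb S^n_+$ are the sets of real symmetric and positive semidefinite $n\times n$ matrices. We write $\langle A,B\rangle=\operatorname{trace}\{AB\}$, and $e_i$ is the $i$-th unit vector. The norm of a matrix is its Frobenius norm. The relaxation of a QCQP in the variable $w$ is obtained by replacing $ww^T$ with a matrix $W\succeq0$. The sparsity graph of a QCQP has an edge $(i,j)$, $i\neq j$, whenever $w_iw_j$ occurs in the objective or in a constraint. Optimal values may be infinite. For $1\le r\le n$ and $\rho\ge2$, define

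$$\nu_\rho(n,r)\triangleq\sum_{k=1}^n\Big\lceil \frac{\min\{k,r\}}{\rho}\Big\rceil=\sum_{j=0}^{\lceil r/\rho\rceil-1}(n-j\rho). \tag{5}$$

Both sums count the pairs $(j,k)$ with $k\le n$ and $0\le j\rho<\min\{k,r\}$. In particular, $\nu_2(n,r)=p(n-p+1)$ for $p=\lceil r/2\rceil$, and $\nu_2(n,n)=\lfloor(n+1)^2/4\rfloor$.

## II. Quadratic Formulation

This section shows that moment relaxations are instances of (3), and then defines what it means for a reformulation to be lossless. An example first illustrates the loss to be avoided.

**Example 1.** Let $k=n-1\ge 2$, and minimize $\sum_{2\le a<b\le n}u_au_b$ subject to $u_a^2=1$ for all $a$. The relaxation (3) has the value $-k/2$. The Edge Elimination Procedure of [1] replaces each product $u_au_b$ with $z_{ab}^2-\bar z_{ab}^2$, where

$$2u_1z_{ab}=u_1(u_a+u_b),\qquad 2u_1\bar z_{ab}=u_1(u_a-u_b).$$

Every diagonal $W\succeq0$ with ones in the positions of $u$ is feasible for the new relaxation, which is therefore unbounded below. Adding the valid equations $z_{ab}^2+\bar z_{ab}^2=1$ gives only the trivial bound $-k(k-1)/2$.

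### A. Moment Relaxations

Put $g_0=1$ and $g_k=-P_k$ for $k\ge1$. Fix $d\ge1$ with $2d\ge\max_k\deg P_k$. Let $v_k(x)$ list the monomials of degree at most $d-\lceil \deg g_k/2\rceil$, starting with 1. The order-$d$ moment relaxation of Lasserre [18] is

$$f_d\triangleq\inf\{\Lambda(P_0) : \Lambda(1)=1,\ \ \Lambda(g_kv_kv_k^T)\succeq0,\ k=0,\dots,l\}, \tag{6}$$

where $\Lambda$ ranges over the linear functionals on polynomials of degree at most $2d$.

**Lemma 1.** *Problem (1) has a quadratic formulation (2), with $n\le(l+1)\binom{q+d}{d}$ and $m=O(n^2)$, whose relaxation (3) is equivalent to (6).*

*Proof.* The tuples $(\Lambda(g_kv_kv_k^T))_{k=0}^l$ with $\Lambda(1)=1$ form an affine space, and the first matrix of a tuple determines $\Lambda$. Let $u=(u^{(0)},\dots,u^{(l)})$, where $u^{(k)}$ has the length of $v_k$. Require $(u^{(k)}u^{(k)T})_{k=0}^l$ to lie in this affine space, and minimize the corresponding value $\Lambda(P_0)$. This is a problem of the form (2). Its relaxation involves only the diagonal blocks of $X$, and positive semidefinite blocks can be completed with zeros. The relaxation is thus equivalent to (6).

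A feasible $x$ gives the feasible point $u^{(k)}=\sqrt{g_k(x)}\,v_k(x)$, with the same cost. Conversely, let $u$ be feasible. Then $\Lambda(v_0v_0^T)$ has rank 1, so $\Lambda(ab)=\Lambda(a)\Lambda(b)$ for all monomials $a,b$ of degree at most $d$. By induction on the degree, $\Lambda$ is evaluation at $x=(\Lambda(x_1),\dots,\Lambda(x_q))$. Finally, $g_k(x)=(u_1^{(k)})^2\ge0$. □

### B. Lossless Schemes

A lower bound on the number of variables needs some restriction on the reformulation, since otherwise an instance could be replaced by its answer. We require the reformulation to be a substitution that is fixed before the data are seen.

**Definition 1.** *A **scheme** of order $N$ consists of a linear map $\Phi:\mathbb S^N\to\mathbb S^n$ and a set*

$$\mathcal K=\{W\in\mathbb S^N_+ : \langle A_j,W\rangle=b_j\ \text{for all } j\}$$

*given by finitely many equations. It turns an instance of (2) into the QCQP*

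$$\min_{w\in\mathbb R^N}\ \langle M_0,\Phi(ww^T)\rangle\quad\text{s.t.}\quad ww^T\in\mathcal K,\quad \langle M_k,\Phi(ww^T)\rangle\le y_k,\quad k=1,\dots,m. \tag{7}$$

*It is a **lossless rank-$\rho$ scheme** for $(n,m)$ if, for every feasible instance of (2),*

a) *problem (7) has the same optimal value as (2);*

b) *the relaxation of (7) has the same optimal value as (3);*

c) *the relaxation of (7) has a solution of rank at most $\rho$ whenever (3) has a solution.*

Auxiliary inequalities can be accommodated by adding a squared slack variable to each, so that each counts as one variable. The next definition contains no reference to optimization.

**Definition 2.** *A scheme is an **$(n,r,\rho)$-lift** if $\Phi(\mathcal K)\subseteq\Delta_n$ and every $X\in\Delta_n$ of rank at most $r$ equals $\Phi(W)$ for some $W\in\mathcal K$ of rank at most $\rho$. The lift is **faithful** if $\Phi(W)$ has rank 1 for every $W\in\mathcal K$ of rank 1.*

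**Lemma 2.** *A lossless rank-$\rho$ scheme for $(n,m)$ is an $(n,r(n,m),\rho)$-lift. It is faithful if $m\ge2$.*

*Proof.* Instances with fewer than $m$ inequalities are padded with $0\le0$. If some $\Phi(W)$ with $W\in\mathcal K$ lay outside the closed convex set $\Delta_n$, a separating objective would violate (b).

Let $X=VV^T\in\Delta_n$, where $V\in\mathbb R^{n\times k}$ has rank $k\le r(n,m)$. Choose a set $I\ni1$ of $k$ indices for which the row submatrix $V_I$ is invertible. For $i\le j$ in $I$ with $(i,j)\ne(1,1)$, choose $\sigma_{ij}\in\{\pm1\}$ with $\sigma_{ij}X_{ij}\ge0$. Let $P$ be the orthogonal projector onto $\ker X$, and consider

$$\min\ u^TPu-\sum\sigma_{ij}u_iu_j\quad\text{s.t.}\quad u_1^2=1,\quad \sigma_{ij}u_iu_j\le\sigma_{ij}X_{ij}. \tag{8}$$

This instance has at most $m$ inequalities, and $u=e_1$ is feasible. Every feasible $X'$ of its relaxation costs at least $-\sum\sigma_{ij}X_{ij}$. Equality holds if and only if $X'=VSV^T$ for some $S\succeq0$ and $X'_{II}=X_{II}$, which forces $S$ to be the identity. Hence $X$ is the unique solution. By (b) and (c), it is the image of some $W\in\mathcal K$ of rank at most $\rho$.

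Finally, suppose that $ww^T\in\mathcal K$ and that $X=\Phi(ww^T)$ has rank at least 2. Then $X_{ii}>X_{1i}^2$ for some $i$. Minimize $-u_i^2$ subject to $u_1^2=1$ and $u_1u_i=X_{1i}$, with the latter written as two inequalities. The optimal value is $-X_{1i}^2$, while (7) has a value of at most $-X_{ii}$. This contradicts (a). □

## III. Low-Rank Solution Recovery

### A. Preliminaries on Triangular Factors

For $X\in\Delta_n$, define $\delta_k(X)\ge0$ by

$$\delta_k(X)^2\triangleq\min\{v^TXv : v_k=1,\ v_i=0\text{ for } i>k\}. \tag{9}$$

If $X$ is the Gram matrix of a list of vectors, then $\delta_k(X)$ is the distance from the $k$-th vector to the span of the earlier ones. In particular, $\delta_1(X)=1$ and $\delta_k(X)^2\le X_{kk}$.

**Lemma 3.** *Let $X\in\Delta_n$.*

a) *There is a lower triangular $C$ with $CC^T=X$, with $C_{kk}=\delta_k(X)$ for all $k$, and with exactly $\operatorname{rank}\{X\}$ nonzero columns.*

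b) *If $L$ is lower triangular and $LL^T\preceq X$, then $|L_{kk}|\le\delta_k(X)$ for all $k$. If equality holds for all $k$, then $LL^T=X$.*

*Proof.* Part (a) is the Cholesky factorization. It follows from the Gram–Schmidt process, with column $k$ left zero when $\delta_k(X)=0$.

For (b), let $v^{(k)}$ attain (9). The $k$-th entry of $L^Tv^{(k)}$ is $L_{kk}$, so

$$L_{kk}^2\le v^{(k)T}LL^Tv^{(k)}\le v^{(k)T}Xv^{(k)}=\delta_k(X)^2.$$

If equality holds for all $k$, then the positive semidefinite matrix $X-LL^T$ annihilates every $v^{(k)}$. These vectors form a basis. □

### B. Low-Rank Recovery via Replication

**Replication Procedure:** Fix $1\le r\le n$ and $\rho\ge2$, and let $p=\lceil r/\rho\rceil$.

- Introduce $z_0,\dots,z_{p-1}\in\mathbb R^n$. The first $j\rho$ entries of $z_j$ are the constant 0, and the remaining entries $z_{j,i}$ are variables. Write $h\triangleq z_{0,1}$.
- Replace every $u^TM_ku$ in (2), including the objective, with $\sum_jz_j^TM_kz_j$.
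- Introduce a scalar variable $s$, and replace $u_1^2=1$ with

$$h^2=1,\qquad hs=0,\qquad s^2=\sum_{j\ge1}\|z_j\|^2. \tag{10}$$

By (5), this is a scheme of order $\nu_\rho(n,r)+1$. Its map $\Phi$ adds up the diagonal blocks of $W$ that belong to $z_0,\dots,z_{p-1}$, each padded with zeros to order $n$.

**Theorem 1.** *The QCQP produced by the Replication Procedure has the following properties.*

a) *Its feasible points are exactly those in which $z_0$ is feasible for (2) and all other variables vanish. The costs agree.*

b) *The map $\Phi$ sends the feasible set of its relaxation onto the feasible set of (3) and preserves the cost.*

c) *Every feasible $X$ of (3) with rank at most $r$ is the image of a feasible $W$ with rank at most $\rho$. A factor of $W$ is obtained from one Cholesky factorization of $X$.*

*If $\rho=2$ and $r\le3$, the same properties can be obtained without the variable $s$. Consequently, there is a lossless rank-2 scheme for $(n,m)$ of order $N^\star(n,m)$.*

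*Proof.* The first two equations in (10) give $s=0$. The third then gives $z_j=0$ for $j\ge1$. This proves (a).

If $W$ is feasible for the relaxation, then $\Phi(W)$ is a sum of positive semidefinite matrices. Only $z_0$ has a variable first entry, so $\Phi(W)_{11}=1$. The remaining constraints and the objective are those of (3), evaluated at $\Phi(W)$. Conversely, a feasible $X$ is the image of the matrix with $X$ in the block of $z_0$ and zeros elsewhere. This proves (b).

For (c), take $C$ from Lemma 3(a), delete its zero columns, and append zero columns until there are $p\rho$ columns. Moving a column to the left preserves the property $C_{ik}=0$ for $k>i$. Split the result into groups of $\rho$ columns:

$$C=[\,C_0\ \ C_1\ \cdots\ C_{p-1}\,].$$

The first $j\rho$ rows of $C_j$ vanish, and the first row of $C_0$ is $(1,0,\dots,0)$. Define a matrix $U$ with $\rho$ columns and one row for each variable. The row of $z_{j,i}$ is the $i$-th row of $C_j$. The row of $s$ is $(0,\sigma,0,\dots,0)$, where $\sigma^2=\sum_{j\ge1}\|C_j\|^2$. Then $W=UU^T$ satisfies the relaxed form of (10), and

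$$\Phi(W)=\sum_jC_jC_j^T=X.$$

Now let $\rho=2$. If $r\le2$, then $p=1$ and problem (2) itself has the stated properties. If $r=3$, replace the last two equations of (10) with $hz_{1,i}=0$ for $i=3,\dots,n$. Parts (a) and (b) hold as before. In (c), the second column of $C_1$ is zero. Exchanging the two columns of $C_1$ makes its rows orthogonal to the row $(1,0)$ of $h$, as required.

The last assertion follows by taking $r=r(n,m)$ and applying the Barvinok–Pataki bound. □

With $r=n$, part (c) applies to every solution of (3). The factor $U$ is then found with $O(n^3)$ arithmetic operations and square roots, and no further SDP is solved.

### C. Uniqueness of the Rank-2 Solution

As in [1], the relaxation in Theorem 1 may also have solutions of high rank, and a numerical solver may return one of them. A small change removes all solutions but one.

Take the variables of the Replication Procedure for $\rho=2$ and $r=n$. Given $R>0$, replace (10) with

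$$h^2=1,\qquad s\,z_{j,2j+1}=0\ \ (0\le j<p),\qquad s^2\le1,\qquad \sum_{j\ge1}\|z_j\|^2\le Rs^2. \tag{11}$$

The equation for $j=0$ is $hs=0$. Subtract $\varepsilon\pi$ from the objective, where

$$\pi\triangleq s^2+\sum_{3\le 2j+1\le n}h\,z_{j,2j+1}+\sum_{2\le 2j+2\le n}s\,z_{j,2j+2}. \tag{12}$$

**Theorem 2.** *Assume that (3) is feasible and that $\operatorname{trace}\{X\}\le R$ on its feasible set. Let $f$ be its optimal value, let $\eta>0$, and let $0<\varepsilon\le\eta/(1+\sqrt{nR})$. The above QCQP, which has $\lfloor(n+1)^2/4\rfloor+1$ variables, satisfies the following.*

a) *It is equivalent to (2) in the sense of Theorem 1(a).*

b) *Its relaxation has exactly one solution $W^{\rm opt}$, and $\operatorname{rank}\{W^{\rm opt}\}=2$.*

c) *The optimal value of its relaxation lies in $[f-\eta,f]$. Moreover, $\Phi(W^{\rm opt})$ is feasible for (3), with cost at most $f+\eta$.*

*Proof.* The constraints (11) force $s=0$ and then $z_j=0$ for $j\ge1$. Hence $\pi$ vanishes at every feasible point, which proves (a).

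Let $W$ be feasible for the relaxation. Then $X=\Phi(W)$ is feasible for (3). Write $W$ as the Gram matrix of vectors $\mathbf z_{j,i}$ and $\mathbf s$, and put $\mathbf h=\mathbf z_{0,1}$ and $\tau=\|\mathbf s\|\le1$. Choose a unit vector $\mathbf t$ that satisfies $\mathbf s=\tau\mathbf t$ and is orthogonal to every $\mathbf z_{j,2j+1}$. If $\tau=0$, this is done by enlarging the ambient space. For $i\ge2j+1$, define

$$L_{i,2j+1}=\mathbf z_{j,i}^T\mathbf h,\qquad L_{i,2j+2}=\mathbf z_{j,i}^T\mathbf t,$$

and set all other entries of $L$ to zero. Then $L_{ik}=0$ for $k>i$. After dropping a zero column when $n$ is odd, $L$ is square and lower triangular, with $L_{11}=1$.

The matrix $X-LL^T$ is the sum over $j$ of the Gram matrices of the components of the $\mathbf z_{j,i}$ orthogonal to $\mathbf h$ and $\mathbf t$. It is therefore positive semidefinite. By Lemma 3(b), the relaxed form of (12) satisfies

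$$\pi(W)=\tau^2+\sum_{k\ge3\text{ odd}}L_{kk}+\tau\sum_{k\text{ even}}L_{kk}\ \le\ 1+\sum_{k=2}^n\delta_k(X). \tag{13}$$

Equality forces $\tau=1$ and $L_{kk}=\delta_k(X)$ for all $k$. In that case $LL^T=X$, so all the vectors lie in the plane with orthonormal basis $\mathbf h,\mathbf s$. It follows that

$$W=aa^T+bb^T,\qquad \operatorname{rank}\{W\}=2, \tag{14}$$

where $a$ and $b$ are the columns of $W$ indexed by $h$ and $s$.

Every feasible $X$ of (3) has a feasible preimage that attains equality in (13). To see this, build $U$ as in Theorem 1 from the factor $C$ of Lemma 3(a), keeping its zero columns in place, and give $s$ the row $(0,1)$. The constraints (11) hold because $C_{2j+1,2j+2}=0$ and $\|C\|^2=\operatorname{trace}\{X\}\le R$.

The feasible set of the relaxation is thus nonempty. It is compact because $\operatorname{trace}\{W\}\le R+1$, so a solution exists. Every solution attains equality in (13), since otherwise another preimage of the same $X$ would cost less. Hence every solution has the form (14). If $W$ and $W'$ are solutions, then so is their midpoint. Applying (14) to all three gives

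$$(a-a')(a-a')^T+(b-b')(b-b')^T=0.$$

Thus $W=W'$, which proves (b).

The optimal value is the minimum of $\langle M_0,X\rangle-\varepsilon\big(1+\sum_{k\ge2}\delta_k(X)\big)$ over the feasible set of (3), and this minimum is attained at $\Phi(W^{\rm opt})$. Since $0\le\sum_k\delta_k(X)\le\sqrt{nR}$, part (c) follows. □

**Remark 1.** No lossless scheme has property (b) for all instances when $r=r(n,m)\ge3$. For $k\le r$, let $F_k$ be the face of $\Delta_n$ supported on the leading $k\times k$ block. By Lemma 2, the preimages of $F_1\subset\dots\subset F_r$ form a strictly increasing chain of nonempty faces of $\mathcal K$. A face of $\mathcal K$ is determined by the common range of its relative interior points [19]. Hence the relative interior points of the last face have rank at least $r$. They map onto the relative interior of $F_r$. For $X$ in that relative interior, the instance (8) therefore yields a relaxation with a solution of rank at least $r$.

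## IV. Minimum Number of Variables

This section proves that the order in Theorem 1 cannot be reduced. We use the following standard facts [20], [21].

- A set defined by a first-order formula over the reals is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty open set is $C^1$ on some nonempty open subset.
- If the fibers of a semialgebraic map over a semialgebraic set $S$ all have dimension between $b\ge0$ and $b'$, then the preimage of $S$ has dimension between $\dim S+b$ and $\dim S+b'$.

We may always assume that the set $\mathcal K$ of a lift contains a positive definite matrix. Indeed, let the columns of $E$ be a basis for the range of an element of $\mathcal K$ of maximum rank. Every $W\in\mathcal K$ then has the form $EW'E^T$. Passing to $W'$ preserves ranks and does not increase the order.

### A. Reduction to a Face

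**Lemma 4.** *Let $n\ge2$ and $1\le r\le n$. If there is an $(n,r,\rho)$-lift of order $N$, then there is an $(n-1,\min\{r,n-1\},\rho)$-lift of order at most $N-\lceil r/\rho\rceil$. If the first lift is faithful, so is the second.*

*Proof.* Assume that $\mathcal K$ contains a positive definite matrix. For $\xi\in\mathbb R^{n-1}$, define

$$\varphi_X(\xi)\triangleq\begin{bmatrix}\xi\\1\end{bmatrix}^TX\begin{bmatrix}\xi\\1\end{bmatrix},\qquad T_\xi\triangleq\begin{bmatrix}I_{n-1}\\-\xi^T\end{bmatrix}.$$

*Step 1: A smooth family of certificates.* For fixed $\xi$, the minimum of $\varphi_{\Phi(W)}(\xi)$ over $W\in\mathcal K$ is 0. It is attained at a preimage of $T_\xi e_1e_1^TT_\xi^T$. This SDP is strictly feasible, so its dual optimum is 0 and is attained. Factoring the dual slack matrix gives a matrix $B$ of full row rank such that

$$\langle B^TB,W\rangle=\varphi_{\Phi(W)}(\xi)\qquad\text{for all } W\in\mathcal K. \tag{15}$$

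For each $\kappa\in\{0,\dots,N\}$, the set of $\xi$ that admit such a $B$ with $\kappa$ rows is semialgebraic. These sets cover $\mathbb R^{n-1}$, so one of them has nonempty interior. Fix this $\kappa$. There are then a closed ball $\Omega$ of positive radius, with center $\xi^0$, and a $C^1$ map $B(\xi)\in\mathbb R^{\kappa\times N}$ on a neighborhood of $\Omega$ that has rank $\kappa$ and satisfies (15).

Let $\mathcal V$ be the space of maps $G:\Omega\to\mathbb R^{\kappa\times\rho}$ of the form $G(\xi)=B(\xi)U$ with $U\in\mathbb R^{N\times\rho}$. This space is finite-dimensional. By (15) and Definition 2, every $X\in\Delta_n$ of rank at most $r$ admits some $G\in\mathcal V$ with

$$\|G(\xi)\|^2=\varphi_X(\xi)\qquad\text{for all } \xi\in\Omega. \tag{16}$$

*Step 2: The inequality $\kappa\rho\ge r$.* Let $k=\min\{r,n-1\}$, $T=T_{\xi^0}$ and $X_0=T\operatorname{diag}(I_k,0)\,T^T$. Then $X_0\in\Delta_n$ has rank $k$, and

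$$\varphi_{X_0}(\xi)=\sum_{i\le k}(\xi_i-\xi_i^0)^2.$$

Any $G\in\mathcal V$ satisfying (16) for $X_0$ vanishes at $\xi^0$. Its derivative there, viewed as a linear map $\mathbb R^{n-1}\to\mathbb R^{\kappa\rho}$, therefore satisfies

$$\|DG(\xi^0)v\|^2=v_1^2+\dots+v_k^2. \tag{17}$$

Hence $\kappa\rho\ge k$, which settles the case $r<n$.

Let $r=n$, and suppose that $\kappa\rho=n-1$. For $0<\theta\le1$, apply (16) to $X_0+\theta e_ne_n^T\in\Delta_n$. This gives $G_\theta\in\mathcal V$ with

$$\|G_\theta(\xi)\|^2=\|\xi-\xi^0\|^2+\theta.$$

Differentiating at $\xi^0$ gives $DG_\theta(\xi^0)^TG_\theta(\xi^0)=0$, while $G_\theta(\xi^0)\ne0$. So the square matrix $DG_\theta(\xi^0)$ is singular.

The maps $G_\theta$ are bounded in the supremum norm on $\mathcal V$. Along some sequence $\theta\to0$, they converge to a map $G\in\mathcal V$ that satisfies (16) for $X_0$. Since $\mathcal V$ is finite-dimensional, the linear map $G\mapsto DG(\xi^0)$ is continuous. Thus $DG(\xi^0)$ is singular, contrary to (17) with $k=n-1$. Hence $\kappa\rho\ge n$.

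*Step 3: The smaller lift.* Let $W\in\mathcal K$. By (15), $B(\xi^0)W=0$ if and only if $\varphi_{\Phi(W)}(\xi^0)=0$. This holds if and only if $\Phi(W)=TX'T^T$, where $X'\in\Delta_{n-1}$ is the leading principal submatrix of $\Phi(W)$ of order $n-1$.

Let the $N-\kappa$ columns of $E$ be a basis of $\ker B(\xi^0)$. Define $\mathcal K'=\{W'\succeq0 : EW'E^T\in\mathcal K\}$, and let $\Phi'(W')$ be the leading principal submatrix of $\Phi(EW'E^T)$ of order $n-1$. Then $\Phi'(\mathcal K')\subseteq\Delta_{n-1}$. If $X'\in\Delta_{n-1}$ has rank at most $r$, then $TX'T^T$ has a preimage in $\mathcal K$ of rank at most $\rho$, and this preimage has the form $EW'E^T$. The congruences by $E$ and $T$ preserve rank, so $(\mathcal K',\Phi')$ is the required lift and faithfulness is inherited. Its order is $N-\kappa\le N-\lceil r/\rho\rceil$. □

### B. The Additional Variable

The next lemma shows why the variable $s$ cannot be saved when $r\ge4$.

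**Lemma 5.** *A faithful $(4,4,2)$-lift has order at least $7=\nu_2(4,4)+1$.*

*Proof.* Suppose that $N\le6$ and that $\mathcal K$ contains a positive definite matrix. Let $\mathcal L$ be the linear span of $\mathcal K$, and put $\mathcal C=\mathcal L\cap\mathbb S^N_+$ and $\lambda(W)=\Phi(W)_{11}$. Since $\lambda=1$ on $\mathcal K$, we have $\mathcal K=\{W\in\mathcal C:\lambda(W)=1\}$.

*Step 1: $\mathcal L$ has codimension at most 1.* Consider the algebraic set $Z=\{U\in\mathbb R^{N\times2}:UU^T\in\mathcal L\}$. By scaling, the image of $Z$ under $U\mapsto\Phi(UU^T)$ contains all positive definite $4\times4$ matrices, a set of dimension 10. Each fiber over such a matrix contains a circle, obtained by multiplying $U$ on the right by rotations. Hence $\dim Z\ge11$, and $N=6$.

Every nonzero $Q\in\mathcal L^\perp$ is orthogonal to a positive definite matrix and so has rank at least 2. The quadratic form $U\mapsto\langle Q,UU^T\rangle$ then has rank at least 4 and is irreducible over $\mathbb C$. Two linearly independent matrices in $\mathcal L^\perp$ would give two non-proportional irreducible polynomials in 12 variables that vanish on $Z$. This would imply $\dim Z\le10$. Thus $\dim\mathcal L^\perp\le1$.

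It follows that every $W\in\mathcal K$ of rank at most 2 can be written as

$$W=aa^T+bb^T,\qquad aa^T,\ bb^T\in\mathcal C. \tag{18}$$

This is the rotation argument of [22]. If $Q$ spans $\mathcal L^\perp$ and $W=UU^T$ with $U=[a\ \ b]$, then $a^TQa=-b^TQb$. Rotating $U$ through a right angle exchanges these two values, so both vanish at some intermediate angle.

*Step 2: $\lambda\ge0$ on $\mathcal C$.* First let $D\in\mathcal C$ with $\lambda(D)=0$. Then $W+tD\in\mathcal K$ for all $W\in\mathcal K$ and $t\ge0$. Hence $\Phi(D)\succeq0$. Its $(1,1)$ entry is zero, so its first row vanishes.

Now suppose that $\lambda(W_1)=-1$ for some $W_1\in\mathcal C$. Applying the previous observation to $D=W+W_1$ shows that the first row of $\Phi(W)$ is the same for all $W\in\mathcal K$. This is impossible, because $\Phi(\mathcal K)=\Delta_4$.

*Step 3: A dimension count.* Let $Y\in\mathbb S^3$ be positive definite. Decompose a preimage of $\operatorname{diag}(1,Y)$ of rank at most 2 as in (18). The numbers $\lambda(aa^T)$ and $\lambda(bb^T)$ are nonnegative and sum to 1. If both were positive, faithfulness would make $\operatorname{diag}(1,Y)$ a sum of two rank-1 matrices. So we may assume that $\lambda(aa^T)=1$ and $\lambda(bb^T)=0$.

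By Step 2, the first row of $\Phi(bb^T)$ vanishes. Therefore $\Phi(aa^T)$ is a symmetric rank-1 matrix with first row $e_1^T$, and it equals $e_1e_1^T$. This gives

$$\Phi(bb^T)=\operatorname{diag}(0,Y).$$

The vector $b$ lies in the zero set of the nonzero quadratic form $w\mapsto\lambda(ww^T)$ on $\mathbb R^6$. That set has dimension at most 5, whereas $Y$ ranges over a set of dimension 6. This is a contradiction. □

### C. Optimality of the Replication Procedure

**Theorem 3.** *For all $n\ge1$ and $m\ge0$, the minimum order of a lossless rank-2 scheme for $(n,m)$ is exactly $N^\star(n,m)$. For every $\rho\ge3$, the minimum order of a lossless rank-$\rho$ scheme is $\nu_\rho(n,r)$ or $\nu_\rho(n,r)+1$, where $r=r(n,m)$.*

*Proof.* The upper bounds follow from Theorem 1 and the Barvinok–Pataki bound.

By Lemma 2, a lossless rank-$\rho$ scheme of order $N$ is an $(n,r,\rho)$-lift. Apply Lemma 4 in the dimensions $k=n,n-1,\dots,2$. The step in dimension $k$ lowers the order by at least $\lceil\min\{k,r\}/\rho\rceil$, and the final lift has order at least 1. Hence $N\ge\nu_\rho(n,r)$.

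If $\rho=2$ and $r\ge4$, then $m\ge9$ and the lift is faithful. Stop the descent at a faithful $(4,4,2)$-lift and apply Lemma 5:

$$N\ge7+\sum_{k=5}^n\Big\lceil\frac{\min\{k,r\}}2\Big\rceil=\nu_2(n,r)+1.\qquad □$$

Theorem 3 concerns schemes that do not see the constraints. For binary quadratic optimization, which is MAXCUT with real weights, a scheme tailored to the constraints gains nothing in the leading term.

**Proposition 1.** *Consider (2) with the constraints $u_i^2=1$, $i=1,\dots,n$. The Replication Procedure gives a reformulation that satisfies (a)–(c) of Definition 1 for $\rho=2$ and all $M_0$, with $n^{3/2}/\sqrt2+O(n)$ variables. Conversely, let $\Phi:\mathbb S^N\to\mathbb S^n$ be a linear map such that, for every $M_0$, some $W\succeq0$ of rank at most 2 is mapped to a solution of (3). Then $N\ge n^{3/2}/\sqrt2-O(n)$.*

*Proof.* Let $r$ be the largest integer with $r(r+1)/2\le n$, so that $r=\sqrt{2n}+O(1)$. Here (3) has $n$ equations and hence a solution of rank at most $r$. Theorem 1 then needs at most $n\lceil r/2\rceil+1$ variables.

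For the converse, consider the matrices $V\in\mathbb R^{n\times r}$ with unit rows $v_i^T$ such that the $v_iv_i^T$ span $\mathbb S^r$. They form a nonempty open subset of a product of $n$ spheres, of dimension $n(r-1)$. The matrix $X=VV^T$ is the unique solution of (3) when $M_0$ is the projector onto $\ker X$. Indeed, any solution has the form $VSV^T$ with $v_i^TSv_i=1$ for all $i$, which forces $S=I_r$.

Since $X$ determines $V$ up to an orthogonal matrix, these matrices $X$ form a set of dimension $n(r-1)-r(r-1)/2\ge n(r-2)$. All of them have the form $\Phi(UU^T)$ with $U\in\mathbb R^{N\times2}$. Hence $2N\ge n(r-2)$. □

## V. Graph Sparsification

The formulations of [1] are sparse. This section shows that sparsity can also be obtained without loss. A linear relation $c^Tw=0$ is imposed as $(c^Tw)^2=0$. In the relaxation this reads $c^TWc=0$, which is equivalent to $Wc=0$.

### A. Planar Formulation

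**Crossing Procedure:** Arrange the $N$ variables of a QCQP in a row. Reverse their order through $\binom N2$ exchanges of neighbors, so that every pair is exchanged once. Suppose that $w_i$ and $w_j$ are to be exchanged, and let $\alpha$ and $\beta$ be their current copies.

- Add variables $\gamma,\alpha',\beta'$ and the constraints

$$(\gamma-\alpha-\beta)^2=0,\qquad(\beta'-\gamma+\alpha)^2=0,\qquad(\alpha'-\gamma+\beta)^2=0. \tag{19}$$

- Replace $w_iw_j$ with $\alpha\beta$ in the original objective and constraints.
- Put $\beta'$ in the position of $\alpha$, and $\alpha'$ in the position of $\beta$. They become the current copies of $w_j$ and $w_i$.

**Theorem 4.** *Every QCQP in $N$ variables has an equivalent QCQP, with $O(N^2)$ variables and $O(N^2)$ additional constraints, whose sparsity graph is planar with maximum degree at most 3. For some injective linear map $J$, the maps $w\mapsto Jw$ and $W\mapsto JWJ^T$ are cost-preserving bijections between the feasible sets of the two QCQPs and of their relaxations, respectively. In particular, ranks are preserved.*

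*Proof.* Apply the Crossing Procedure. The constraints (19) are equivalent to $\gamma=\alpha+\beta$, $\alpha'=\alpha$ and $\beta'=\beta$. In the relaxation, they are equivalent to the same relations among the Gram vectors of $W$. Every new variable, or Gram vector, is thus a fixed linear function of the old ones, and all original quadratic forms keep their values. This gives the bijections for the first stage.

To see planarity, draw the positions in the row as vertical lines, with time running downward. Draw each exchange as a rectangle between two adjacent lines, at its own height. Its top corners are $\alpha,\beta$, its bottom corners are $\beta',\alpha'$, and its center is $\gamma$. The edges created by the exchange are the top side, the two vertical sides, and the four segments from the center to the corners. None of them cross. Two occurrences of the same variable are joined by a vertical segment that crosses nothing, and contracting these segments preserves planarity. The resulting graph contains the sparsity graph. It has $N+3\binom N2$ vertices and maximum degree at most 5.

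Next, replace every vertex of positive degree with a path of copies, one for each incident edge, in the cyclic order of the drawing. Require the squared difference of consecutive copies to vanish. Write each product using the two copies assigned to its edge, and each square using any one copy. The graph stays planar and has maximum degree at most 3. The new constraints force the copies, or their Gram vectors, to coincide. This stage therefore gives bijections of the same kind, and $J$ is the composition of the two stages. □

**Corollary 1.** *Let $d$ be as in Section II-A. The polynomial optimization (1) has an equivalent QCQP with the following properties.*

a) *Its numbers of variables and constraints are polynomial in $(l+1)\binom{q+d}d$.*

b) *Its sparsity graph is planar with maximum degree at most 3.*

c) *Its SDP relaxation has the optimal value $f_d$.*

d) *Its SDP relaxation has a solution of rank at most 2 whenever the infimum in (6) is attained.*

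*Suppose also that the sum of the traces of the matrices in (6) has a known bound on the feasible set. Then, for every $\eta>0$, there is an equivalent QCQP satisfying (a) and (b) whose relaxation has a unique solution, of rank 2, and an optimal value in $[f_d-\eta,f_d]$.*

*Proof.* Apply Lemma 1, then Theorem 1 with $r=n$ and $\rho=2$, and then Theorem 4. For the last assertion, use Theorem 2 in place of Theorem 1. □

If (1) contains a ball constraint, then the feasible set of (6) is compact [23] and $f_d$ converges to the global minimum [18]. Corollary 1 then gives a convergent hierarchy of relaxations, each with a solution of rank at most 2. Theorems 1, 2 and 4 apply equally to the polynomial-size formulation of [1, Lemma 2].

### B. Final Remarks and Future Work

The loss in [1] comes from bounding the treewidth. Suppose that $\Phi(\mathcal K)=\Delta_n$, and that the entries of $W$ used by a scheme form a graph of treewidth $t$. By the chordal completion theorem [24], $\Delta_n$ is then a projection of a set defined by linear matrix inequalities of order at most $t+1$. The set $\Delta_n$ has an affine section isomorphic to $\mathbb S^{n-1}_+$, and this cone has no such representation with matrices of order less than $n-1$ [8]. Hence $t\ge n-2$. Graphs of maximum degree 2 have treewidth at most 2, so the degree in Theorem 4 cannot be lowered in general.

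The matrix $\Phi(W)$ is a linear function of the rank-2 solution in Theorem 1 and solves (3). Every rounding guarantee for (3), such as that of Goemans and Williamson [25], therefore carries over. The construction does not improve these guarantees. Since every solvable relaxation of the form (3) can be given a rank-2 solution, rank 2 alone says nothing about the quality of a bound.

Two questions remain. Theorem 3 leaves a gap of one variable for $\rho\ge3$. In addition, the planar formulations are larger than $N^\star(n,m)$ and their relaxations are not strictly feasible, and we do not know the smallest possible size of a planar lossless formulation.

## VI. Conclusions

A polynomial optimization can be given a relaxation with a solution of rank at most 2 without weakening the bound of any chosen solvable relaxation of the form (3), including a level of the moment hierarchy. The cost is a larger number of variables. For data-independent schemes, that number is exactly $N^\star(n,m)$. Under a trace bound, an arbitrarily small loss makes the rank-2 solution unique. After a further polynomial enlargement, both results hold with a planar sparsity graph of maximum degree 3.
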